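# Exact Convergence Rate of the Data-Selective Volterra NLMS Algorithm with a Known Noise Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its threshold $\bar\gamma$ exceeds the noise bound $C$, the data-selective Volterra normalized least-mean-square (DS-VNLMS) algorithm never worsens its estimate. We determine how fast the estimate improves for white or autoregressive Gaussian inputs, without the independence assumption on the regressors. First, we prove that the coefficient error almost surely has exact order $(\log k)^{-p/2}$ for a random integer $p$. When $p=1$, the excess mean-square error is asymptotic to $m^2(\bar\gamma-C)^2/(2\log k)$, where $m$ is the largest odd integer not exceeding the filter order, and the residual takes the shape of a Chebyshev polynomial. Then we show that $p=1$ always has positive probability. It has probability one for third-order filters of any memory if the noise has a density. Finally, for the memoryless second-order filter, we prove that a faster regime appears when the input variance falls below $1/3$.

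## I. Introduction

Adaptive Volterra filters are a standard tool for identifying nonlinear systems online, but they have many coefficients. The DS-VNLMS algorithm [1] lowers their cost by updating only when the output error exceeds a threshold $\bar\gamma$, as the set-membership NLMS algorithm [2] does for linear filters.

Following the linear analysis in [3], Sharafi and Maarefparvar [4] showed that the coefficient error of the DS-VNLMS algorithm is nonincreasing if the noise is bounded by $C$ and $\bar\gamma\ge2C$. They illustrated this with a third-order filter and Gaussian inputs. The projection argument of [2], [5] gives the same monotonicity for $\bar\gamma\ge C$.

Rates are known when $\bar\gamma=C$ exactly. For linear models with suitable independent regressors and uniform noise, Rangan and Goyal [6] proved that the squared error is almost surely $o(k^{-s})$ for every $s<2$, and Powell [7] obtained mean-square bounds of order $k^{-2}$. We know of no exact rate for Gaussian inputs with $\bar\gamma>C$, the setting recommended in [3], [4], even for linear filters.

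We therefore ask what this safety margin costs, and whether the nonlinear kernels change the cost. For the filter order and both inputs used in [4], we prove that the excess mean-square error (EMSE) is almost surely asymptotic to
$$\frac{9(\bar\gamma-C)^2}{2\log k}.$$
The constant does not depend on the memory, the input spectrum, the regularization, or the unknown system. For a linear filter, the factor 9 becomes 1. The factor arises because the algorithm uses its higher-order kernels to conceal the error in its linear kernel, up to the limit set by Bernstein's inequality.

Sections II and III describe the algorithm and the convergence criterion. Section IV contains the results and their proofs. Section V applies them to the scenario of [4], and Section VI concludes.

*Notation:* A coefficient vector $v$ is identified with its polynomial $v(z)$. Its Euclidean norm is $\|v\|$, and its homogeneous part of degree $s$ is $v^{(s)}$. The letter $K$ denotes positive deterministic constants that may change from line to line. They depend only on the model and on upper bounds for the initial data. Constants in $O(\cdot)$ may depend on the realization when they describe a trajectory. We write $a\asymp b$ for $b/K\le a\le Kb$.

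## II. A short review of the DS-VNLMS algorithm

Let $z_k=[x(k)\ \cdots\ x(k-N)]^T$, and let $\phi(z)\in\mathbb R^M$ list the monomials in $z$ of degrees $1,\dots,P$. As in [4], there is no constant term. The desired signal is $d(k)=\mathbf w_*^T\phi(z_k)+n(k)$, and the error is $e(k)=d(k)-\mathbf w^T(k)\phi(z_k)$. For $\delta>0$, put
$$\psi_k=\operatorname{sgn}(e(k))\,(|e(k)|-\bar\gamma)_+,\qquad \alpha_k=\|\phi(z_k)\|^2+\delta,\qquad \lambda_k=|\psi_k|/\alpha_k .$$
In terms of the error polynomial $q_k=\mathbf w_*-\mathbf w(k)$, the algorithm reads
$$q_{k+1}=q_k-\frac{\psi_k}{\alpha_k}\phi(z_k),\qquad e(k)=q_k(z_k)+n(k).\tag{1}$$
An *update* occurs when $\psi_k\ne0$. We assume the following throughout.

- **(A1)** The input is a stable autoregression $x(k)=\sum_{i=1}^Q\pi_ix(k-i)+\xi(k)$, driven by nondegenerate zero-mean white Gaussian noise, with arbitrary fixed initial values. Zero coefficients are allowed, so we take $Q>N$.
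- **(A2)** The noise is i.i.d., independent of the input, and satisfies $|n(k)|\le C$. The bound is tight: for some $\omega>0$, both signs, and all small $t>0$, we have $\mathbb P[\pm n(k)\ge C-t]\ge t^\omega$.
- **(A3)** The margin $\Gamma=\bar\gamma-C$ is positive, and $q_0\neq0$ is fixed.

Uniform noise, symmetrically truncated Gaussian noise, and zero noise all satisfy (A2).

## III. Convergence criterion

Let $\Sigma\succ0$ be the stationary covariance of $z_k$. The EMSE of the current filter is
$$\mathcal E(k)=\int q_k(z)^2\,d\mathcal N(0,\Sigma)(z).$$
We also use
$$R_k=\sqrt{2\log k},\qquad |z|_*=(z^T\Sigma^{-1}z)^{1/2},\qquad [v]_r=\max_{|z|_*\le r}|v(z)|.$$
Scaling and the equivalence of norms in finite dimension give
$$[v]_r\asymp\sum_{s=1}^P r^s\|v^{(s)}\|,\qquad \|\phi^{(s)}(z)\|\asymp|z|_*^s,\tag{2}$$
$$|v(z)-v(z')|\le K[v]_r\,|z-z'|_*/r\qquad\text{for }|z|_*,|z'|_*\le3r.\tag{3}$$

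For a homogeneous polynomial $h$ of degree $p$, define the quotient norm
$$\nu_p(h)=\min\{[v]_1:\ v=h+\text{terms of degrees }p+1,\dots,P\}.$$
It measures how much of $h$ cannot be concealed by higher-order kernels. By scaling, the minimum of $[v]_r$ over the same set is $r^p\nu_p(h)$.

Let $m$ be the largest odd integer not exceeding $P$. Put $S_m=(-1)^{(m-1)/2}T_m$, where $T_m$ is the Chebyshev polynomial, so that $S_m'(0)=m$. We use Bernstein's inequality [8] in this form: *if a real polynomial $f$ of degree at most $m$ satisfies $|f|\le1$ on $[-1,1]$, then $f'(0)\le m$, with equality only for $f=S_m$.* For linear $h$, it gives
$$\nu_1(h)=[h]_1/m=(h^T\Sigma h)^{1/2}/m.\tag{4}$$
For the lower bound, apply the inequality to the odd part of $v$ on the diameter where $|h|$ is largest. For the upper bound, take $v=([h]_1/m)\,S_m(h/[h]_1)$.

## IV. Convergence of the DS-VNLMS algorithm

We start with a local inequality and then derive the global behavior from it. The first lemma is the classical Fejér inequality for relaxed projections [5]. Unlike the local bound in [4], it can be centered at any polynomial.

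**Lemma 1 (Local robustness about any center).** *For every $v$,*
$$\|q_{k+1}-v\|^2\le\|q_k-v\|^2-\frac{\psi_k^2+2|\psi_k|(\Gamma-|v(z_k)|)}{\alpha_k}.\tag{5}$$
*At an update, $|q_k(z_k)|>\Gamma$ and $|q_{k+1}(z_k)|\ge\Gamma$. In particular, $q_k$ never vanishes.*

*Proof.* At an update, $\operatorname{sgn}(\psi_k)\,q_k(z_k)\ge\Gamma+|\psi_k|$. Expanding the square in (1) and using $\|\phi(z_k)\|^2\le\alpha_k$ gives (5). The update changes the value at $z_k$ by at most $|\psi_k|$, which proves the rest. ∎

Taking $v=0$ shows that $\|q_k\|$ is nonincreasing and that
$$\sum_{j\ge k}\lambda_j\le\|q_k\|^2/(2\Gamma).\tag{6}$$

Next, we need a quantitative version of the known fact that Gaussian samples fill an ellipsoid of radius $R_k$ [9].

**Lemma 2 (Geometry of the input).** *Almost surely, the following hold for all large $k$, with $R=R_k$.*

*(a) $|z_j|_*\le R+1$ for $0\le j\le k$.*

*(b) $\sum_{j\in I}|z_j|_*^2\le KR^2$ for every interval $I\subset[0,k]$ of at most $2R$ instants.*

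*(c) For every $|y|_*\le R$ and either sign, each interval in $[0,k]$ of at least $\exp(|y|_*^2/2+KR)$ instants contains a $j$ with $|z_j-y|_*\le1$ and $\pm n(j)\ge C-1/R$.*

*The probability of failure at a given $k$ is at most $Ke^{-R/3}$. The probability of any failure after $k_1$ tends to zero as $k_1\to\infty$, uniformly over bounded initial input values.*

*Proof.* The mean of $z_j$ decays geometrically, and its covariance is at most $\Sigma$. Hence, for $j$ beyond a fixed index and $r\ge1$,
$$\mathbb P[|z_j|_*>r+1]\le Kr^{N+1}e^{-r^2/2-r/2}.$$
This is summable for $r=R_j$. For $r=R_k$, its sum over $j\le k$ is at most $Ke^{-R/3}$. The finitely many earlier vectors have Gaussian tails. This proves the claims about (a).

For (b), the stacked vector $(\Sigma^{-1/2}z_j)_{j\in I}$ has dimension at most $KR$ and bounded mean. Its covariance is at most $K$ times the identity, because the input has a bounded spectral density. The chi-square tail bound gives failure probability at most $k^{-4}$ if the constant in (b) is large. We then sum over the starting points of $I$.

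For (c), let $\mathcal F_j$ be generated by the data before time $j$, and let $\ell=\lceil R\rceil$. Suppose those data obey (a). Given $\mathcal F_j$, the vector $z_{j+\ell}$ is Gaussian, with mean at most $KRe^{-\ell/K}$ in norm and covariance between $(1-Ke^{-\ell/K})\Sigma$ and $\Sigma$. Thus, for $|y|_*\le R$ and $0\le r\le R$,
$$\mathbb P\big[|z_{j+\ell}-y|_*\le\tfrac12,\ \pm n(j+\ell)\ge C-1/R\ \big|\ \mathcal F_j\big]\ge e^{-|y|_*^2/2-KR},$$
$$\mathbb P\big[|z_{j+\ell}|_*>r\ \big|\ \mathcal F_j\big]\le e^{-r^2/2+KR}.\tag{7}$$
Make one trial every $\ell+1$ instants. If the constant in (c) is large, the probability that (a) holds and all trials in a given interval fail is at most $\exp(-e^R)$. A union bound over starting points, signs, and a $\frac12$-net of at most $KR^{N+1}$ points gives a bound below $k^{-2}$ for large $k$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 3 (Tracking of the margin).** *Let $k$ exceed a deterministic constant, put $R=R_k$, and suppose that (a) and (c) hold at $k$.*

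*(i) For $R/2\le r\le R$, at most $\exp(r^2/2+KR)$ instants $j\le k$ have $[q_j]_r>\Gamma+K/R$.*

*(ii) At most $ke^{-R}$ instants $j\le k$ have $[q_j]_R>\Gamma+K/R$.*

*(iii) Some $i\in[k/8,k/4]$ satisfies $[q_i]_R\le\Gamma+K/R$ and $\|q_j-q_i\|\le K\|q_i\|/R$ for $i\le j\le k$. In particular, $\|q_k\|\le K/R$.*

*Proof.* Divide $[0,k]$ into blocks of the length required by (c) for radius $r$, and one remainder. Call a block *quiet* if its sum of $\lambda_j$ is at most $R^{-2P-1}$. By (6), at most $KR^{2P+1}$ blocks are not quiet.

For $i,j$ in a quiet block, (1) and (a) give $|\psi_j|\le K/R$ and $[q_j-q_i]_{R+1}\le K/R$. Let $y$ attain $[q_i]_r$, and choose $j$ by (c), using the sign of $q_i(y)$. By (3),
$$\bar\gamma+K/R\ge|e(j)|\ge(1-K/R)[q_i]_r+C-K/R.$$
Hence $[q_i]_r\le\Gamma+K/R$ throughout every quiet block, which proves (i).

For (ii), take $r=R-K_1$ with $K_1$ a large constant, and pass to radius $R$ by (3).

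For (iii), choose $i$ by (ii). For a suitable $K$, the polynomial $v=(1-K/R)q_i$ has $[v]_{R+1}\le\Gamma$. By (5) and (a), $\|q_j-v\|$ is nonincreasing on $[i,k]$, so $\|q_j-q_i\|\le2\|q_i-v\|$. The last claim follows from (2). ∎

We can now describe the global behavior of the algorithm.

**Theorem 1 (Global convergence rate of the DS-VNLMS).** *Almost surely, there is an integer $p\in\{1,\dots,P\}$ such that*
$$\nu_p\big(q_k^{(p)}\big)=\Gamma R_k^{-p}+O(R_k^{-p-1}),\qquad \big\|q_k-q_k^{(p)}\big\|=O(R_k^{-p-1}).\tag{8}$$

*Proof.* By Lemmas 1 and 3, $q_k$ tends to zero without vanishing, so there are infinitely many updates. After each late update,
$$\|q_{k+1}\|\ge\Gamma/\|\phi(z_k)\|\ge R_k^{-P}/K.$$
Hence there is a largest integer $p$ with $\|q_k\|=O(R_k^{-p})$, and $1\le p\le P$.

*Step 1: the other kernels are smaller.* For $s>p$, Lemma 3(iii) and (2) give $\|q_k^{(s)}\|=O(R_k^{-p-1})$. For $s<p$, write
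$$q_k^{(s)}=\sum_{j\ge k}\psi_j\phi^{(s)}(z_j)/\alpha_j.$$
By (6), the terms with $2^tR_k\le R_j<2^{t+1}R_k$ contribute $O((2^tR_k)^{s-2p})$. Since $s-2p\le-p-1$, summing over $t\ge0$ proves the second part of (8).

Put $b_k=\nu_p(q_k^{(p)})$ and $\rho_k=(\Gamma/b_k)^{1/p}$. At the instant $i$ of Lemma 3(iii), deleting the terms of degree below $p$ changes $[q_i]_{R_k}$ by $O(R_k^{-2})$. Thus $R_k^pb_i\le\Gamma+O(1/R_k)$. Also, $b_k=b_i+O(R_k^{-p-1})$. Therefore
$$\rho_k\ge R_k-O(1).\tag{9}$$

*Step 2: the filter barely moves until the radius reaches $\rho_k$.* Let $k$ be large with $b_k>0$. Let $k^+$ be the first instant with $R_{k^+}\ge\max(\rho_k,R_k+1)$. By (9), $R_{k^+}=\rho_k+O(1)$.

By the definition of $\nu_p$, we can add higher-order terms to $q_k^{(p)}$ to obtain a polynomial $v$ with $[v]_{\rho_k}=\Gamma$. By (2), the added terms have norm $O(R_k^{-p-1})$. After multiplying $v$ by a factor $1-O(1/R_k)$, we have
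$$[v]_{R_{k^+}+1}\le\Gamma,\qquad\|q_k-v\|=O(R_k^{-p-1}).$$
By (5), the distance to $v$ cannot increase before $k^+$. Hence, for some $K_0$ independent of $k$,
$$|b_j-b_k|\le K_0R_k^{-p-1}\qquad(k\le j\le k^+).\tag{10}$$

*Step 3: once the two radii are comparable, they stay together.* Fix $A\ge2$, and suppose that $\rho_k\le AR_k$ at one sufficiently large $k$. Then (10) gives $\rho_j=\rho_k+O_A(1)$ on $[k,k^+]$. Consequently,
$$\rho_{k^+}\le R_{k^+}+O_A(1)\le2R_{k^+}.$$
We may repeat the argument from $k^+$, then from $(k^+)^+$, and so on. Together with (9), this gives $\rho_j=R_j+O(1)$ for all $j\ge k^+$, which is the first part of (8).

It remains to find such an instant. By the maximality of $p$ and Step 1, $b_kR_k^{p+1}$ is unbounded. For any large $k$ at which it exceeds $2K_0$, (10) gives $b_{k^+}\ge b_k/2$. Then $\rho_{k^+}\le2\rho_k\le2R_{k^+}$, as required. ∎

We call $p$ the *index* of the realization. For a linear filter it is always 1.

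**Corollary 1 (Chebyshev law).** *On $\{p\ge2\}$, we have $\mathcal E(k)=O((\log k)^{-2})$. On $\{p=1\}$,*
$$\mathcal E(k)=\frac{m^2(\bar\gamma-C)^2}{2\log k}\Big(1+O\big((\log k)^{-1/2}\big)\Big).\tag{11}$$
*In the latter case, let $y_k$ maximize $q_k^{(1)}$ on $|y|_*=1$. Along a set of instants of density one,*
$$q_k(tR_ky_k)\longrightarrow\Gamma S_m(t)\qquad\text{uniformly for }|t|\le1.\tag{12}$$

*Proof.* The EMSE estimates follow from (8) and (4).

By Lemma 3(ii), the instants with $[q_k]_{R_k}\le\Gamma+K/R_k$ have density one. Along them, the polynomials $q_k(tR_ky_k)/\Gamma$ are bounded. Every limit point $f$ satisfies $f(0)=0$, $f'(0)=m$, and $|f|\le1$ on $[-1,1]$. By Bernstein's inequality, its odd part is $S_m$.

Its even part $g$ then satisfies $|g|+|S_m|\le1$. Thus $g$ vanishes at the $m+1$ extremal points of $S_m$, and also at $0$. Since $m+2>P$, we get $g=0$. ∎

In other words, the algorithm solves an extremal problem. Among the polynomials that stay within the margin on the region visited by the input, it ends up with one whose linear error is as large as possible.

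### A. Learning curve for an arbitrary order

We now show that no incorrect initial guess can rule out the slowest regime.

**Theorem 2 (Occurrence of the Chebyshev law).** *For every $P$, $N$, and $q_0\ne0$, we have $\mathbb P[p=1]>0$.*

*Proof.* The polynomial $q_k$ and the last $Q$ inputs form a time-homogeneous Markov chain. Let $\mathcal O$ be the open set of states where those inputs lie in $(-1,1)$ and
$$\|q\|<\theta,\qquad\|q-q^{(1)}\|<\tfrac12\|q^{(1)}\|.$$

*Step 1: for small $\theta$, every start in $\mathcal O$ gives $\mathbb P[p=1]\ge1/2$.* Choose $k_1$ so that, with probability at least $1/2$, Lemma 2 holds for all $k\ge k_1$. On this event, Steps 1–3 of Theorem 1 apply with exponent 1 and deterministic constants, since they need only $\|q_k\|\le K/R_k$.

Let $h=q_0^{(1)}$, and let $k$ be the last instant with $(R_k+1)[h]_1\le\Gamma$. Applying (5) with $v=h$ gives $\|q_k-h\|\le\|h\|/2$. Hence $b_k\ge\|h\|/K$ and $\rho_k\le KR_k$. If $\theta$ is small, $k$ is large enough for Step 3 of Theorem 1, and so $p=1$.

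*Step 2: $\mathcal O$ can be reached.* Every update changes $q^{(1)}$, there are infinitely many updates, and $q_k\to0$. The chain therefore reaches a state with $\|q\|<\theta$ and $\tau=\|q^{(1)}\|/4>0$.

Choose a finite input word that begins with a nonzero value, ends with $Q$ zeros, and contains $M$ windows with linearly independent regressors. Multiply the word by a large $\Lambda$ and feed it repeatedly. Every window is then zero or has norm $\asymp\Lambda$. Zero windows cause no update.

Consider a pass that starts from a polynomial $q$ with $\|q-q^{(1)}\|\ge\tau$, and let $\Psi$ be the sum of $|\psi_j|$ over the pass. Each update changes the values at all the windows by at most $K|\psi_j|$. Hence $|q|\le\bar\gamma+C+K\Psi$ at the $M$ chosen windows. By scaling and (2),
$$\Lambda^2\tau/K\le[q]_\Lambda\le K(1+\Psi).$$
For large $\Lambda$, this gives $\Psi\ge\Lambda^2\tau/K$.

By (5), the pass lowers $\|q\|^2$ by some $\Delta\ge\Psi^2/(K\Lambda^{2P})$. It moves the linear part by at most
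$$K\Psi\Lambda^{1-2P}\le K\Delta/(\Lambda\tau).$$
After finitely many passes, therefore, $\|q-q^{(1)}\|<\tau$. For large $\Lambda$, the linear part has moved by at most $K\theta^2/(\Lambda\tau)<\tau$, so the state lies in $\mathcal O$.

This works for every noise sequence. The state depends continuously on the inputs, and finite input blocks have an everywhere positive conditional density. Thus $\mathcal O$ is reached with positive probability, and the Markov property completes the proof. ∎

**Corollary 2 (Ensemble learning curve).** *For every order and memory,*
$$\lim_{k\to\infty}2\log k\;\mathbb E[\mathcal E(k)]=m^2\Gamma^2\,\mathbb P[p=1]>0.$$

*Proof.* By Lemmas 2 and 3, $R_k^2\mathcal E(k)\le K$ outside an event of probability at most $Ke^{-R_k/3}$. On that event, $\mathcal E(k)\le K\|q_0\|^2$. The claim follows from Corollary 1 by bounded convergence. ∎

### B. Third-order filters

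For the order used in [4], the faster regimes have probability zero.

**Theorem 3 (Almost sure Chebyshev law).** *Let $P=3$, and suppose that the noise has a density. Then $p=1$ almost surely, for every $N$ and every $q_0\ne0$.*

*Proof.* Let $F=\{p\ge2\}$, so that $\|q_k\|=O(R_k^{-2})$ on $F$. We first show that, on $F$, updates are few and occur near the boundary of the input ellipsoid. We then show that such updates cannot remove a linear perturbation.

*Step 1: almost surely on $F$, the updates satisfy*
$$|z_k|_*=R_k\big(1+O(R_k^{-1/4})\big).\tag{13}$$
Let $H$ be a large power of two, and put
$$R=R_H,\quad\epsilon=R^{-1/4},\quad r=(1-\epsilon)R,\quad r'=r+R^{1/4},\quad\ell=\lceil R\rceil.$$
Call $j\le H$ *bad* if it is counted in Lemma 3(i). Apply (7), with radius $r'$, at each of the first $\exp(r^2/2+KR)$ bad instants, which are stopping times. The resulting bound, $\exp(-R^{5/4}/2+KR)$, is summable over powers of two. Thus, almost surely for large $H$,
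$$j\text{ bad}\ \Longrightarrow\ |z_{j+\ell}|_*\le r'.\tag{14}$$

Write $a_j=q_j^{(1)}+q_j^{(2)}$ and $c_j=q_j^{(3)}$. Taking the even part of a polynomial does not increase $[\cdot]_R$. Hence, on $F$, Lemma 3(iii) gives the following for $j,j'\in[H/4,H]$:
$$[q_j^{(1)}]_R=O(1/R),\qquad[q_j^{(2)}]_R\le\Gamma+O(1/R),\qquad[a_j-a_{j'}]_R=O(1/R).\tag{15}$$

Fix $k\in[H/2,H]$, and let $i\le k$ be the last instant that is not bad. By Lemma 3(i), $i\ge H/4$. Put $c=(1-\epsilon)c_i$ and, for $i\le j\le k$,
$$v_j=a_j+c=(1-\epsilon)q_i+\epsilon a_i+(a_j-a_i).$$
By (15),
$$[v_j]_r\le\big(1-\epsilon+\epsilon(1-\epsilon)^2\big)\Gamma+O(1/R)\le(1-\epsilon^2)\Gamma+O(1/R).$$
Since $(r'-r)/r=o(\epsilon^2)$, (3) gives $[v_j]_{r'}\le\Gamma$. It also gives $[v_j]_{R+1}\le\Gamma+O(\epsilon)$.

Apply (5) with center $v_j$, keep only the cubic part on the left, and maximize the right side over $|\psi_j|$:
$$\|c_{j+1}-c\|^2\le\|c_j-c\|^2+(|v_j(z_j)|-\Gamma)_+^2/\alpha_j.$$
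The last term vanishes if $|z_j|_*\le r'$ and is $O(\epsilon^2R^{-6})$ otherwise. By (14) and the choice of $i$, the second case requires $j\le i+\ell$. By Lemma 2(b), it occurs $O(1)$ times.

Since $\|c_i-c\|=O(\epsilon R^{-3})$, we obtain $\|c_k-c\|=O(\epsilon R^{-3})$. Therefore $[q_k]_R\le\Gamma+O(\epsilon)$. By parity and (15), $|q_k^{(2)}|+|q_k^{(3)}|\le\Gamma+O(\epsilon)$ on $|z|_*\le R$. It follows that
$$[q_k]_{tR}\le t^2\Gamma+O(\epsilon)\qquad(0\le t\le1).$$
An update requires $|q_k(z_k)|>\Gamma$. Together with Lemma 2(a), this proves (13).

*Step 2: almost surely on $F$, there are $O(R_k^4)$ updates up to time $k$.* Now put $R=R_k$ and $f=q_{k-N}$. Call $k$ *regular* if $|z_j|_*\le R+1$ for $j<k-N$ and $[2f^{(1)}+f^{(2)}]_{R+2}\le2\Gamma$. Regularity is $\mathcal F_{k-N}$-measurable. By (15), all large $k$ are regular on $F$. Define
$$U_k=\{k\text{ is regular},\ |z_k|_*\le R+1,\ |f(z_k)+n(k)|>\bar\gamma\},$$
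$$V_k=\{|f(z_k)+n(k)|>\bar\gamma+\Gamma R^{-2}\}.$$
Euler's identity gives $z^T\nabla f=3f-2f^{(1)}-f^{(2)}$. For regular $k$, it follows that $|f(e^sz)|$ grows in $s$ at rate at least $\Gamma$ wherever it exceeds $\Gamma$ within radius $R+2$. Hence the dilation $z_k\mapsto e^{1/R^2}z_k$ maps $U_k$ into $V_k$.

Given $\mathcal F_{k-N}$ and $n(k)$, the vector $z_k$ is Gaussian with a fixed nonsingular covariance. For regular $k$, its mean has norm at most $KR$. The dilation moves the relevant points by at most $K/R$, so it changes the density by a bounded factor. Thus
$$\mathbb P[U_k\mid\mathcal F_{k-N}]\le K\,\mathbb P[V_k\mid\mathcal F_{k-N}].\tag{16}$$

If $V_k$ and Lemma 2(a) hold, then
$$\Gamma R^{-2}\le|\psi_k|+|q_k(z_k)-f(z_k)|\le KR^6\sum_{j=k-N}^k\lambda_j.$$
On $F$, (6) now shows that $V_k$ occurs $O(\rho^8\rho^{-4})=O(\rho^4)$ times while $\rho\le R_k<2\rho$.

We use Lévy's conditional Borel–Cantelli lemma [10]: almost surely, the count of adapted events and the sum of their conditional probabilities either both stay bounded or have ratio tending to one. Apply it in each residue class modulo $N+1$. With (16), it shows that $O(R_k^4)$ of the events $U_j$, $j\le k$, occur.

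Group the updates into maximal runs with gaps of at most $N$. The first update of each late run gives an event $U_j$. By (13) and Lemma 2(b), each run has $O(1)$ members. This proves the claim.

Now consider the sum
$$D_k=\sum_{j\ge k,\ \psi_j\ne0}\frac{|z_j|_*^2}{\alpha_j}\Big(1-\frac{|z_j|_*^2}{R_j^2}\Big)^2.$$
By (13), its terms are $O(R_j^{-9/2})$. The bound on the number of updates makes the series converge. Hence $D_k\to0$ almost surely on $F$.

*Step 3: the states with this behavior form a null set.* Fix a large $k$, all the inputs, and the noise from time $k$ on. Let $G_k$ be the Borel set of states at time $k$ whose trajectories tend to zero and have $D_k\le\eta$, where $\eta$ is a small deterministic constant.

Suppose that two points of $G_k$ differ by a nonzero linear polynomial $h$. The soft threshold is nondecreasing and 1-Lipschitz. The difference $u_j$ of the two trajectories therefore obeys
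$$u_{j+1}=u_j-s_ju_j(z_j)\phi(z_j)/\alpha_j,\qquad0\le s_j\le1,$$
with $s_j=0$ unless one of them updates.

Compare $u_j$ with the cubic polynomial $g_j(z)=h(z)(1-|z|_*^2/R_j^2)$. Expanding the square gives
$$\|u_{j+1}-g_j\|^2\le\|u_j-g_j\|^2+s_jg_j(z_j)^2/\alpha_j.$$
The last terms sum to at most $K\eta\|h\|^2$. Also,
$$\|u_k-g_k\|+\sum_{j\ge k}\|g_{j+1}-g_j\|\le K\|h\|R_k^{-2}.$$
By induction, for small $\eta$ and large $k$,
$$\|u_j-g_j\|\le K(\sqrt\eta+R_k^{-2})\|h\|\le\|h\|/2\qquad(j\ge k).$$
This is impossible, because $u_j\to0$ and $g_j\to h$. So $G_k$ meets each translate of the space of linear polynomials at most once. By Fubini's theorem, it has Lebesgue measure zero.

*Step 4: the trajectory avoids this set.* Any $M$ regressors with disjoint windows in nonnegative time are almost surely independent as vectors, since their determinant is a nonzero polynomial in variables with a joint density. As there are infinitely many updates, the regressors at updates before $k$ span $\mathbb R^M$ for all large $k$.

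Keep the conditioning of Step 3. For each of the finitely many patterns of $\operatorname{sgn}\psi_0,\dots,\operatorname{sgn}\psi_{k-1}$, the state $q_k$ is an affine function of $n(0),\dots,n(k-1)$. By induction in (1), the range of its linear part is the span of the regressors at updates. When they span $\mathbb R^M$, the preimage of $G_k$ is a null set, and it has probability zero because the noise has a density.

On $F$, however, $q_k\in G_k$ for all large $k$. Hence $\mathbb P[F]=0$. ∎

### C. Second-order filters

The conclusion of Theorem 3 fails for some second-order filters. In the memoryless case, it depends on the input power.

**Theorem 4 (Critical input variance).** *Let $P=2$ and $N=0$, and let the input be white with variance $\sigma^2$.*

*(i) If $\sigma^2<1/3$ and $q_0(x)=B_0x^2$ with $B_0>0$ small enough, then $0<\mathbb P[p=2]<1$.*

*(ii) If $\sigma^2>1/3$, then $p=1$ almost surely for every $q_0\ne0$.*

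*Proof.* Write $q_k(x)=Ax+Bx^2$ and $x=x(k)$. For $B>0$, put
$$L=\sqrt{\Gamma/B},\qquad s=\frac A{2B},\qquad\beta=\frac{sL}{\sigma^2},\qquad y=x+s,$$
so that $q_k(x)=B(y^2-s^2)$.

Fix $\bar\beta>0$ and $K'\ge1$. Start with $|\beta|\le\bar\beta$ and $L=L_0$ large, and observe the process only at updates. Stop when $|\beta|>\bar\beta$, or just before executing an update with $|y|>L+K'$. Put $t=\psi_k/\Gamma$ for executed updates and $t=0$ otherwise. All constants for this stopped process are deterministic.

*Step 1: the recursion for $\beta$.* Since $s=O(1/L)$, updates have $\psi_k>0$. They occur when
$$|y|>y_0=\big((\bar\gamma-n(k))/B+s^2\big)^{1/2}\in[L,KL].$$
An executed update has $t=(y^2-y_0^2)/L^2=O(1/L)$.

Given $n(k)$, the sign of $y$, and an update, the Gaussian overshoot $y^2-y_0^2$ has uniformly exponential tails. As $L\to\infty$, its law tends uniformly to the exponential law of mean $2\sigma^2$. By (A2), an update has probability at least $L^{-K}e^{-L^2/(2\sigma^2)}$, so the conditional probability of $|y|>L+K'$ is at most $e^{-L/K}$. Hence, before stopping,
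$$\mathbb E[t^j\mid\text{past}]\asymp L^{-2j}\qquad(j=1,2,4).\tag{17}$$

With $\alpha=\delta+x^2+x^4$, (1) gives the new values
$$B'=B\Big(1-\frac{tL^2x^2}{\alpha}\Big),\qquad\beta'=\Big(\beta-\frac{tL^3x}{2\sigma^2\alpha}\Big)\Big(1-\frac{tL^2x^2}{\alpha}\Big)^{-3/2}.$$
In particular, $\log(L'/L)\asymp t$, so $\sum tL^{-j}\le KL_0^{-j}$ for $j=2,6$. With (17), this yields
$$\mathbb E\sum t^2\le KL_0^{-2},\qquad\mathbb E\Big(\sum t^2\Big)^2\le KL_0^{-4}.\tag{18}$$
For the second bound, expand the square and apply the first bound conditionally to each tail.

Replacing $x$ by $y$ in the formula for $\beta'$ costs $O(t|\beta|/L^2)$. Therefore
$$\beta'=\beta+\tfrac32t\beta-\frac{\tilde t}{2\sigma^2}\operatorname{sgn}y+O(t|\beta|/L),$$
where $\tilde t=t(1+O(1/L))$ does not depend on the sign of $y$. Given the past, $|y|$, and $n(k)$, that sign has mean $\tanh(\beta|y|/L)$. Thus
$$\beta'=(1+\kappa t)\beta+\zeta,\qquad\kappa=\frac12\Big(3-\frac{\tanh\beta}{\sigma^2\beta}\Big)+O(1/L),\tag{19}$$
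where $\tanh\beta/\beta$ is read as 1 at $\beta=0$. Under this conditioning, $\kappa$ and $t$ are known, while $\zeta$ has mean zero, variance $\asymp t^2$, and size at most $Kt$.

*Step 2: proof of (i).* Choose $\bar\beta$ with $\tanh\bar\beta>3\sigma^2\bar\beta$. For large $L_0$, we then have $0\le1+\kappa t\le1$. Since $\beta$ starts at zero, summation by parts bounds $|\beta|$ by twice the largest absolute partial sum of the $\zeta$'s. By (18) and Doob's inequality, stopping through $|\beta|>\bar\beta$ has probability $O(L_0^{-2})$.

With probability at least $1/2$, Lemmas 2 and 3 hold from a deterministic time $k_1$ on. Before stopping, $B$ is nonincreasing. Taking even parts in Lemma 3(iii) therefore gives $B\sigma^2R_k^2\le\Gamma+K/R_k$, and so
$$|x(k)|\le\sigma(R_k+1)\le L+K.$$
Here $K$ does not depend on $K'$. For $k<k_1$, we have $|x(k)|\le L_0$ if $B_0$ is small. Choosing $K'=K+1$ excludes the other way of stopping.

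With positive probability, then, the process never stops. In that case $B=O(R_k^{-2})$ and $A=O(B^{3/2})$, so $p=2$. Theorem 2 gives $\mathbb P[p=2]<1$.

*Step 3: proof of (ii).* We use a nonconvergence argument of the type developed by Pemantle [11]. Now $1/K\le\kappa\le2$. Number the updates by $i$, and put
$$\Pi_i=\prod_{j<i}(1+\kappa_jt_j),\qquad X=\sum_i\zeta_i/\Pi_{i+1}.$$
The variable $X$ is a martingale limit with mean zero. If the process never stops, then $L_i\to\infty$ and hence $\Pi_i\to\infty$. By (19), this forces $X=-\beta_0$.

By (18) and Burkholder's inequality, $\mathbb EX^4\le KL_0^{-4}$. Suppose that the probability of never stopping is at least $1/2$. Since $\Pi_{i+1}\le K$ while $L_i\le2L_0$, (17) gives
$$\mathbb EX^2\ge\frac1{KL_0^2}\,\mathbb E\sum_{L_i\le2L_0}t_i\ge\frac1{KL_0^2}.$$
A centered variable takes each sign with probability at least $(\mathbb EX^2)^2/(4\mathbb EX^4)$. Hence the probability of never stopping is at most $1-1/K$, uniformly over the allowed starting states.

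On $\{p=2\}$, the sign of $B$ is eventually constant by Lemma 3(iii). By the symmetry $(q,n)\mapsto(-q,-n)$, it suffices to treat $B>0$. Theorem 1 gives $L=\sigma R_k+O(1)$ and $\beta=O(1)$. So, for some integers $\bar\beta$, $K'$, and $k_0$, neither stopping condition occurs after $k_0$.

On each of these countably many events, its conditional probability given $\mathcal F_k$ is eventually at most $1-1/K$. By Lévy's zero–one law [10], each has probability zero. ∎

## V. Examples

The values below are consequences of the theorems, not simulation results. They are asymptotic, and the relative error in (11) decays slowly.

Take $P=N=3$ and $C=0.1$, as in [4], with uniform noise and $\bar\gamma=2C$. For both the white input and the input $x(k)=0.95x(k-1)+\xi(k)$, Theorem 3 gives
$$\mathcal E(k)\sim\frac{0.045}{\log k}\qquad\text{almost surely}.$$
For the white input of unit variance, $\|\mathbf w_*-\mathbf w(k)\|\sim0.3/\sqrt{2\log k}$. The limiting residual in (12) is $0.1(3t-4t^3)$. Asymptotically, halving the EMSE requires squaring the number of samples, whereas halving the margin $\bar\gamma-C$ divides the EMSE by four.

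Suppose next that the unknown system is linear. A filter with $P=1$ attains $\mathcal E(k)\sim0.005/\log k$. A filter with $P=3$ has nine times this error, a loss of about 9.5 dB that is the same for every memory length.

## VI. Conclusions

We have determined the convergence rate of the DS-VNLMS algorithm under Gaussian inputs when its threshold exceeds the noise bound. Almost every realization converges at one of finitely many logarithmic rates. The slowest rate always has positive probability and governs the ensemble learning curve, and its constant and residual are those of the extremal polynomial in Bernstein's inequality. It holds almost surely for linear filters, and for third-order filters when the noise has a density. For the memoryless second-order filter, the input variance $1/3$ separates the two possible behaviors.

We have not settled whether $p=1$ almost surely for odd orders $P\ge5$, or whether an index $p\ge3$ can have positive probability. The critical case $\sigma^2=1/3$ and the corresponding thresholds for other even-order filters also remain open.
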